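\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\triv}{\mathsf o}
\DeclareMathOperator{\spn}{span}
\begin{document}
\title{Condensation of dominating sets on random regular graphs:\\ the cavity criterion is exact for every degree $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We study the Gibbs measure on the dominating sets of a random $d$-regular graph, with weight $e^{-\beta}$ per occupied vertex. For every fixed $d\ge3$ we prove two predictions of the cavity method. 1) The free energy has its replica symmetric value if and only if no solution of the one step replica symmetry breaking equation at Parisi parameter $y=\beta$ has negative complexity. This identifies the condensation point $\beta_c$, where the two values first part. 2) The cluster point $\beta_d$, where this equation first has a nontrivial solution, satisfies $\beta_d<\beta_c<\infty$, and the complexity jumps to a positive value there. The main step is a formula for the entropy of a planted configuration, valid for all finite spin models on regular graphs with no convexity assumption. The criterion involves all solutions of the equation. We do not prove that the solution found by population dynamics is always the decisive one.
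\end{abstract}

\section{Introduction}
Spin glass theory predicts that a hard optimization problem on a random graph passes through two transitions as it is cooled \cite{KMRSZ}. At the cluster transition the Gibbs measure splits into exponentially many states, while the free energy stays smooth. At the condensation transition the exponent counting these states, called the complexity, reaches zero, and the replica symmetric (RS) free energy ceases to be correct.

A set of vertices is dominating if every vertex outside it has a neighbor inside it. The minimal dominating set (MDS) problem asks for the smallest such set, and its partition function is
\[
Z=\sum_{D\text{ dominating}}e^{-\beta|D|},\qquad\beta\in\mathbb R .
\]
Zhao, Habibulla and Zhou \cite{ZHZ} gave the RS theory. Habibulla \cite{H} solved the one step replica symmetry breaking (1RSB) equation at $y=\beta$ numerically on random regular graphs of degree $3\le d\le10$. He found both transitions, for example $\beta_d\approx7.90$ and $\beta_c\approx8.19$ for $d=5$. This leaves two questions. (1) Does the sign of the complexity really decide the free energy of the random graph? (2) Do the two transitions exist, and are they distinct, at every degree?

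Rigorous work on domination in random regular graphs has given first moment bounds and algorithms; see \cite{FP,HW}. To our knowledge, question (1) was open for each $d$. In other models the condensation point has been found in two main ways. The second moment approach \cite{BCHRV} needs a large parameter, such as the number of colors. The interpolation approach of Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ}, extended to prescribed degrees in \cite{CHLMPP}, needs a convexity hypothesis on the interaction. The edge interaction of the MDS problem is indefinite, so this interpolation has no sign. Without convexity, Dominguez and Mourrat \cite{DM} showed for the sparse block model that the limiting mutual information, if it exists, is a critical value of the cavity functional. Their result does not say which critical value. We prove a selection rule for regular graphs and use it to answer both questions.

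Let $\phi(\beta)$ be the RS value of $n^{-1}\ln Z$ and $s(\beta)$ the RS entropy, both defined in \eqref{phi}. A \emph{solution} means a solution $\pi$ of the 1RSB equation \eqref{1rsb}, and $\Sigma(\pi)$ is its complexity. The trivial solution has $\Sigma=0$. Write $\Sigma_{\min}(\beta)\le0$ for the minimum over all solutions.

\begin{theorem}\label{main}
Fix $d\ge3$ and $\beta\in\mathbb R$, and let $Z$ be the partition function of a uniformly random $d$-regular graph on $n$ vertices.
\begin{enumerate}
\item[(a)] If $\Sigma_{\min}(\beta)=0$, then $n^{-1}\ln Z\to\phi(\beta)$ in probability.
\item[(b)] If $\Sigma_{\min}(\beta)<0$, there is $c>0$ such that $n^{-1}\ln Z\le\phi(\beta)-c$ with probability tending to one.
\end{enumerate}
\end{theorem}

Define
\[
\beta_d=\inf\{\beta:\text{a nontrivial solution exists}\},\qquad
\beta_c=\inf\{\beta:\Sigma_{\min}(\beta)<0\}.
\]

\begin{theorem}\label{phases}
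For every $d\ge3$ the following hold.
\begin{enumerate}
\item[(a)] $-\infty<\beta_d<\beta_c<\infty$, and $s(\beta_c)>0$.
\item[(b)] At $\beta_d$, and throughout some open subinterval of $(\beta_d,\beta_c)$, nontrivial solutions exist and all of them have $\Sigma>0$. At $\beta_c$ there is a nontrivial solution with $\Sigma=0$.
\item[(c)] $n^{-1}\E\ln Z\to\phi(\beta)$ for $\beta\le\beta_c$. No subsequential limit of $n^{-1}\E\ln Z$ is analytic at $\beta_c$.
\end{enumerate}
\end{theorem}

The proof uses spatial coupling, an idea from coding theory. On a seeded chain of coupled copies of a system, belief propagation reaches the best fixed point of a potential \cite{KRU,YJNP,KYMP}. Giurgiu, Macris and Urbanke \cite{GMU} and Barbier et al.\ \cite{BDMKLZ} used this to compute free energies. They compare the coupled and uncoupled systems by a convex interpolation. Our comparison needs no convexity: on a ring of copies the local statistics concentrate, so by rotation symmetry they agree in all copies, and the derivative of the interpolation vanishes. Theorem \ref{phases} also uses a special property of domination. Its linearized cavity equation has non-real eigenvalues, which stay below the Kesten--Stigum bound at every temperature.

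Section 2 treats replica symmetry. Section 3 develops the 1RSB theory at $y=\beta$. Section 4 proves the entropy formula for general planted models. Section 5 proves the two theorems, and Section 6 discusses what remains open.

\section{Replica Symmetry}
We use the configuration model, a uniform perfect matching of $dn$ half-edges. It is simple with probability bounded away from zero, so Theorem \ref{main} may be proved in this model. We use two standard facts about uniform perfect matchings and uniform injections on $O(n)$ points.
\begin{itemize}
\item[(M1)] If the underlying sets are changed in $m$ points, the two random objects can be coupled to differ in $O(m)$ pairs.
\item[(M2)] A function that changes by $O(1)$ under a switching is sub-Gaussian with variance parameter $O(n)$, by Azuma's inequality \cite{W}.
\end{itemize}
A switching changes $\ln Z$ by $O(1)$, because occupying its four endpoints repairs any dominating set. We write $H$ for Shannon entropy and put $k=d-1$.

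Give a half-edge the \emph{spin} $s=(c,c')\in S=\{0,1\}^2$, where $c$ is the occupation state of its own vertex and $c'$ is that of the far vertex. Put $\bar s=(c',c)$. The \emph{star} of a vertex is the list $\tau=(s_1,\dots,s_d)$ of its spins. It is admissible if the $s_j$ have a common first coordinate $c$ and are not all $(0,0)$. A graph with a dominating set is the same as an assignment of admissible stars together with a matching that joins each spin $s$ to a spin $\bar s$.

For a law $\nu$ on admissible stars, let $q_\nu$ be the average of its $d$ marginals. Call $\nu$ feasible if $q_\nu(0,1)=q_\nu(1,0)$. By Stirling's formula, each realizable empirical law $\nu$ contributes $\exp(nF(\nu)+O(\ln n))$ to $\E Z$, where
\[
F(\nu)=H(\nu)-\tfrac d2H(q_\nu)-\beta\,\nu(c=1).
\]

\begin{lemma}\label{rs}
$F$ has a unique feasible maximizer $\mu$. On admissible stars it is $\mu(\tau)\propto e^{-\beta c}\prod_jm(s_j)$, where
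\[
m(0,0)=a,\qquad m(0,1)=m(1,1)=1-a,\qquad m(1,0)=\frac a{1-a^k},
\]
and $a\in(0,1)$ is the unique root of
\begin{equation}\label{aeq}
e^\beta=\frac{a}{(1-a)(1-a^k)}\Big(1+\frac{a^d}{1-a^k}\Big)^k .
\end{equation}
\end{lemma}
\begin{proof}
A maximizer $\nu$ is exchangeable, by strict concavity of $H$. Suppose that $\nu(\tau_0)=0$ for an admissible $\tau_0$. Generate a configuration on the $d$-regular tree, outward from a root, in which every star has law $\nu$. Change the star of the root to $\tau_0$ and occupy all vertices at distance two. The result is dominating. Let $\zeta$ be the expected change in the symmetrized counts of stars. Then $\nu+\epsilon\zeta$ is feasible for small $\epsilon$, and
\[
F(\nu+\epsilon\zeta)-F(\nu)=\epsilon\ln(1/\epsilon)\,\E[N_v-N_e]+O(\epsilon).
\]
Here $N_v\ge1$ counts the vertices whose new star has $\nu$-probability zero, and $N_e$ counts the edges whose new spin has $q_\nu$-probability zero. These edges form a forest on these vertices, so $N_v-N_e\ge1$. This contradicts maximality.

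So $\nu$ has full support. The Lagrange conditions give $\nu(\tau)\propto e^{-\beta c}\prod_jm(s_j)$ with $q_\nu(s)\propto m(s)m(\bar s)$. Normalize by $m(0,0)=a$ and $m(0,1)=1-a$. Computing the marginal of $\nu$ gives, with one common constant of proportionality,
\[
m(0,1)=m(1,1)\propto e^{-\beta}\big(m(1,0)+m(1,1)\big)^k,\quad m(1,0)\propto1,\quad m(0,0)\propto1-a^k .
\]
These equations give the stated $m$ and \eqref{aeq}. The right side of \eqref{aeq} increases from $0$ to $\infty$, with positive derivative.
\end{proof}

Put $q=q_\mu$. The RS quantities are the analytic functions
\begin{equation}\label{phi}
\phi(\beta)=F(\mu)=\lim n^{-1}\ln\E Z,\qquad s(\beta)=H(\mu)-\tfrac d2H(q).
\end{equation}
Under $\mu$, the neighbors of an occupied vertex are occupied independently with probability $r$. Those of an empty vertex are occupied independently with probability $p$, conditioned on at least one being occupied. Here
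\[
p=1-a,\qquad u=a^k,\qquad r=\frac{p(1-u)}{1-pu}\le p .
\]
As $\beta\to\infty$, $\mu$ tends to the uniform law on the $d+1$ stars with exactly one occupied vertex. Therefore
\begin{equation}\label{sneg}
s(\infty)=\frac{\ln(d+1)}{d+1}-\frac{d(d-1)}{2(d+1)}\ln\frac{d+1}{d-1}\le\frac{\ln(d+1)-(d-1)}{d+1}<0 .
\end{equation}

Define the transfer operator on $L^2(q)$ by $Kf(s)=\E_\mu[f(\bar s_d)\mid s_1=s]$.

\begin{lemma}\label{ks}
For all $d\ge3$ and all $\beta$, the eigenvalues of $K$ are $1$, $0$ and a non-real conjugate pair $z,\bar z$ with $k|z|^2<1$.
\end{lemma}
\begin{proof}
Functions with $f(1,0)=f(1,1)$ form an invariant subspace containing the range of $K$. Put $p'=p/(1-u)$. On this subspace, in the order $(1,\cdot),(0,1),(0,0)$, the matrix of $K$ is
\[
\begin{pmatrix}r&1-r&0\\p&0&a\\p'&0&1-p'\end{pmatrix}.
\]
Its eigenvalues other than $1$ solve $z^2+(p'-r)z+J=0$, where
\[
J=(1-r)(p'-p)=\frac a{1-pu}\cdot\frac{pu}{1-u},\qquad p'-r=\frac{J(1+a-u)}a .
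\]
We have $pu/(1-u)=a^k/(1+a+\dots+a^{k-1})\le a/k$, so $J<1/k$. Since $pu\le1/4$ and $k\ge2$, also $J\le2a^2/3$. Hence $(p'-r)^2\le4J^2/a^2<4J$. The roots are non-real and $|z|^2=J$.
\end{proof}

\section{One Step Replica Symmetry Breaking theory}
In this section and the next, $S$ is any finite set with an involution $s\mapsto\bar s$. The star law $\mu$ is any exchangeable law on $S^d$ whose marginal satisfies $q(s)=q(\bar s)>0$.

\subsection{Surveys and complexity at $y=\beta$}
A \emph{message} is a vector $\ell\in[0,\infty)^S$ with $\sum_sq(s)\ell(s)=1$. A \emph{survey} is a law $\pi$ on messages whose mean is the constant vector $\one$. Surveys form a convex set, compact in the weak topology.

An observation $Y$ of a spin $s\sim q$ defines a survey, the law of $\Pr(s=\cdot\mid Y)/q$. Conversely, $\pi$ defines the channel that outputs $\ell$ with law $\ell(s)\pi(d\ell)$. Let $\triv=\delta_\one$ be the trivial survey and $\iota$ the survey of the perfect observation.

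For messages $\ell_1,\dots,\ell_k$ put
\[
W(s)=\E_\mu\Big[\prod_{j\le k}\ell_j(s_j)\Bigm|\bar s_d=s\Big],\qquad\overline W=\sum_sq(s)W(s).
\]
With independent $\ell_j\sim\pi$, define the survey $T\pi$ by $\int\psi\,d(T\pi)=\E[\overline W\psi(W/\overline W)]$. It describes what is known about $\bar s_d$ after observing $s_1,\dots,s_k$ through independent copies of the channel $\pi$. Let $\Lambda(x)=x\ln x$ and $b(\ell,\ell')=\sum_sq(s)\ell(s)\ell'(\bar s)$. Define
\[
\cV(\pi)=\E\,\Lambda\Big(\E_\mu\prod_{j\le d}\ell_j(s_j)\Big),\qquad
\cE(\pi,\rho)=\iint\Lambda(b(\ell,\ell'))\,\pi(d\ell)\rho(d\ell').
\]
The maps $T,\cV,\cE$ are continuous. The form $\cE$ is symmetric and extends bilinearly to signed measures. For surveys, it is the mutual information between observations of the two ends of an edge. In particular $\cE(\triv,\rho)=0$ and $0\le\cE\le H(q)$. The 1RSB equation and the complexity are
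\begin{equation}\label{1rsb}
\pi=T\pi,\qquad\Sigma(\pi)=\tfrac d2\cE(\pi,\pi)-\cV(\pi).
\end{equation}
For dominating sets these are the equation and the complexity of \cite[Section 3]{H} at $y=\beta$. To pass from that notation, divide each message by the average message, renormalize it, and reweight its law by the normalizing factor. The extra terms in $\Sigma$ cancel between vertices and edges. Reading the case $y=\beta$ as inference on a tree is due to M\'ezard and Montanari \cite{MM}.

\subsection{Monotonicity}
Write $\pi\preceq\pi'$ if $\int\psi\,d\pi\le\int\psi\,d\pi'$ for all continuous convex $\psi$. By Blackwell's theorem \cite{B}, this holds exactly when the channel $\pi$ can be simulated from the output of $\pi'$. Equivalently, there is a coupling $\ell^-\sim\pi$, $\ell^+\sim\pi'$ with $\E[\ell^+\mid\ell^-]=\ell^-$.

The order is closed, monotone sequences converge, and $\triv\preceq\pi\preceq\iota$. The map $T$ is affine and increasing in each of its $k$ inputs. Thus $T^j\iota$ decreases to the largest solution. This is the iteration that the population dynamics of \cite{H} simulates.

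\begin{lemma}\label{super}
If $\pi\preceq\pi'$ and $\rho\preceq\rho'$, then $\cE(\pi'-\pi,\rho'-\rho)\ge0$.
\end{lemma}
\begin{proof}
Take independent martingale couplings $(\ell^-,\ell^+)$ and $(\tilde\ell^-,\tilde\ell^+)$ of the two pairs. Given $\ell^-$ and $\tilde\ell^-$, tilt the conditional law of $(\ell^+,\tilde\ell^+)$ by $b(\ell^+,\tilde\ell^+)/b(\ell^-,\tilde\ell^-)$. Let $I\ge0$ be the mutual information of $\ell^+$ and $\tilde\ell^+$ under the tilted law, with $I=0$ if the denominator vanishes. The tilted marginals have densities proportional to $b(\ell^+,\tilde\ell^-)$ and $b(\ell^-,\tilde\ell^+)$. Expanding $I$ gives
\begin{equation}\label{cmi}
\cE(\pi'-\pi,\rho'-\rho)=\E\big[b(\ell^-,\tilde\ell^-)\,I\big]\ge0 .\qedhere
\end{equation}
\end{proof}

We add two parameters. A half-edge is matched with probability $t\in(0,1]$, and a star is revealed with probability $\theta\in[0,1]$. Define
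\begin{gather*}
\Gamma\pi=t\big[(1-\theta)T\pi+\theta\iota\big]+(1-t)\triv,\qquad
\cV_\theta(\pi)=(1-\theta)\cV(\pi)+\theta d\,\cE(\iota,\pi),\\
\cB_{t,\theta}(\pi)=\cV_\theta(\pi)-\frac d{2t}\cE(\pi,\pi),\qquad
\cB^*(t,\theta)=\max_{\pi=\Gamma\pi}\cB_{t,\theta}(\pi).
\end{gather*}
Fixed points exist by monotone iteration, and $\cB^*(1,0)=-\Sigma_{\min}$.

The argument of $\Lambda$ in $\cV$ equals $\overline W\,b(W/\overline W,\ell_d)$. So if the last input has law $\rho$ and the others have law $\pi$, the expectation defining $\cV$ is $\E\Lambda(\overline W)+\cE(T\pi,\rho)$. Along $\pi_v=(1-v)\pi+v\pi'$, symmetry of the inputs then gives
\begin{equation}\label{deriv}
\partial_v\cV_\theta(\pi_v)=\frac dt\,\cE(\Gamma\pi_v,\pi'-\pi).
\end{equation}
If $\pi$ and $\pi'$ are comparable, in either order, Lemma \ref{super} yields
\begin{equation}\label{convex}
\cV_\theta(\pi')-\cV_\theta(\pi)\ge\frac dt\,\cE(\Gamma\pi,\pi'-\pi).
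\end{equation}

\begin{lemma}\label{env}
$\cB^*$ is locally Lipschitz in each variable and nondecreasing in $t$. It satisfies $\cB^*(0+,0)=0$ and $\cB^*(t,1)=\frac{td}2H(q)$. Let $\partial$ be $\partial_t$ or $\partial_\theta$, and suppose $\partial\cB^*$ exists at $(t,\theta)$. If $\rho_w$ are fixed points with $\cB_{t,\theta}(\rho_w)\to\cB^*(t,\theta)$, then $\partial\cB_{t,\theta}(\rho_w)\to\partial\cB^*(t,\theta)$.
\end{lemma}
\begin{proof}
Suppose $\pi'=\Gamma\pi$ is comparable with $\pi$. By \eqref{convex},
\[
\cB(\pi')-\cB(\pi)\ge\frac d{2t}\cE(\pi'-\pi,\pi'-\pi)\ge0 .
\]
The iterates converge monotonically to a fixed point, so $\cB(\pi)\le\cB^*$.

The map $\Gamma$ increases with $t$ and with $\theta$. So a fixed point $\rho$ at $(t,\theta)$ remains comparable with its image when one parameter is changed. Hence
\[
\cB^*(t',\theta)\ge\cB_{t',\theta}(\rho),\qquad\cB^*(t,\theta')\ge\cB_{t,\theta'}(\rho)\qquad\text{for all }t',\theta' .
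\]
The right sides are smooth in the parameter, locally uniformly in $\rho$, and the first is nondecreasing. This gives the Lipschitz property and the monotonicity. Taking left and right difference quotients gives the last assertion.

A fixed point has the form $tx+(1-t)\triv$ for a survey $x$, so $\cB^*(0+,0)=0$. For $\theta=1$ the only fixed point is $t\iota+(1-t)\triv$, which gives the other value.
\end{proof}

\subsection{Population dynamics on a chain}
Fix $(t,\theta)$ and a fixed point $\pi^*$ attaining $\cB^*$. Let $U$ be uniform on $\{-w,\dots,w\}$. For a sequence of surveys $(g_i)_{i\in\mathbb Z}$, write $\hat g_i=\E_Ug_{i+U}$. Define
\[
g_i^{(j)}=\pi^*\quad(i\le0),\qquad g_i^{(0)}=\triv,\quad g_i^{(j+1)}=\Gamma\hat g_i^{(j)}\quad(i>0).
\]
The next lemma adapts the shift argument of \cite{YJNP,KYMP}.

\begin{lemma}\label{chain}
The limits $g_i=\lim_jg_i^{(j)}$ exist. There is a fixed point $\rho_w$ of $\Gamma$ with $g_i\succeq\rho_w$ for all $i$ and $\cB(\rho_w)\ge\cB^*-dH(q)/w$.
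\end{lemma}
\begin{proof}
By induction, $g_i^{(j)}$ increases in $j$, decreases in $i$, and lies below $\pi^*$. So $g_i$ exists and decreases to a fixed point $\rho$ as $i\to\infty$. Moreover $\Gamma\hat g_i\preceq g_i$ for every $i$, with equality for $i>0$. By \eqref{convex} and Lemma \ref{super},
\begin{equation}\label{tel}
\cV_\theta(\hat g_i)-\cV_\theta(\hat g_{i+1})\le\frac dt\,\cE(g_i,\hat g_i-\hat g_{i+1}).
\end{equation}
Put $\Delta_i=g_i-g_{i+1}$. The numbers $\cE(\Delta_l,\Delta_j)$ are nonnegative and symmetric in $l,j$. Their sum is $Q=\cE(\pi^*-\rho,\pi^*-\rho)\le\cE(\pi^*,\pi^*)\le t^2H(q)$. Since $g_i-\rho=\sum_{l\ge i}\Delta_l$,
\[
\sum_i\cE(g_i-\rho,\hat g_i-\hat g_{i+1})=\sum_{l,j}\cE(\Delta_l,\Delta_j)\Pr(U\ge j-l)\le\frac Q2\Big(1+\frac1{2w+1}\Big).
\]
The inequality uses $\Pr(U\ge x)+\Pr(U\ge-x)=1+\Pr(U=x)$. Now sum \eqref{tel} over $i\in\mathbb Z$ and use $2\cE(\rho,\pi^*-\rho)+Q=\cE(\pi^*,\pi^*)-\cE(\rho,\rho)$. The result is
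\[
\cB(\pi^*)-\cB(\rho)\le\frac{dQ}{2t(2w+1)}\le\frac{dH(q)}w .\qedhere
\]
\end{proof}

\section{Mean field theory of the planted graph}
\subsection{The model}
Fix $t\in(0,1)$. Take $N$ blocks of $n$ vertices, indexed by $\mathbb Z_N$, and give the vertices independent stars $\sigma_v\sim\mu$.

There are $\lfloor tdnN/2\rfloor$ edges. Each independently receives a spin $s\sim q$ and a pair of blocks $(i,j)$, with $i$ uniform. A \emph{short} edge has $j=i$, and a \emph{long} edge has $j=i+U$. The edges are attached in turn. The first end goes to a uniform free half-edge of spin $s$ in block $i$, and the second to a uniform free half-edge of spin $\bar s$ in block $j$. An end that finds none stays loose.

Finally, each star is revealed independently with probability $\theta$. The observation $\cO$ consists of the blocks and attachment points of the edges, and the revealed stars. The spins of the edges are not shown. Let $h_n(t)=n^{-1}H(\sigma\mid\cO)$ for $N=1$ and $\theta=0$.

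\begin{theorem}\label{planted}
Let $S$ be finite and let $\mu$ be exchangeable with $q(s)=q(\bar s)>0$. For $0<t<1$,
\[
\lim_{n\to\infty}h_n(t)=H(\mu)-\frac{td}2H(q)+\cB^*(t,0).
\]
As $t\uparrow1$, the right side tends to $H(\mu)-\frac d2H(q)-\Sigma_{\min}$.
\end{theorem}

Below, $N$ and $w$ are fixed while $n\to\infty$. All estimates are uniform in $\theta$ and over lists of at most $\lfloor tdnN/2\rfloor$ short and long edges.

Let $F_i$ be the set of free half-edges in block $i$. Outside an event of probability $\exp(-n^{\Omega(1)})$, we have $|F_i|\ge(1-t)dn/2$, and each spin $s$ has frequency $q(s)+o(1)$ in $F_i$. When no end is loose, the order of attachment does not affect the law. So reordering the edges changes $H(\sigma\mid\cO)$ by $o(1)$.

For independent uniform $h\in F_i$ and $h'\in F_j$, put
\[
\xi_{hh'}=\frac{1\{s_{h'}=\bar s_h\}}{q(s_h)},\qquad e_{ij}=\E\,\Lambda\big(\E[\xi_{hh'}\mid\cO,h,h']\big).
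\]

\begin{lemma}\label{edge}
Adding an edge between blocks $i$ and $j$ decreases $H(\sigma\mid\cO)$ by $H(q)-e_{ij}+o(1)$. This remains true if some blocks are fully revealed.
\end{lemma}
\begin{proof}
Given $\sigma$ and $\cO$, let $D_{hh'}=O(n^2)$ be the density of the new edge relative to the uniform law on $F_i\times F_j$. Outside the exceptional event and the diagonal $h=h'$, we have $D_{hh'}=\xi_{hh'}+o(1)$. The decrease in entropy is the mutual information between $\sigma$ and the new edge given $\cO$. Up to $o(1)$, this is $\E\Lambda(D)-\E\Lambda(\E[D\mid\cO,h,h'])$. Finally $\E\Lambda(\xi)=H(q)+o(1)$.
\end{proof}

\subsection{Coupling the blocks does not change the entropy}
We first show that a short piece of advice is useless to the observer, for most $\theta$. This is a form of the pinning lemma \cite{M,CKPZ}. Let
\[
\varepsilon(\theta)=\sup_M\frac1{nN}\sum_vI(\sigma_v;M\mid\cO).
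\]
The supremum is over random variables $M$, coupled with the model in any way, with $H(M)\le n^{0.7}$.

\begin{lemma}\label{advice}
$\varepsilon(\theta)$ is bounded by a function whose integral over $[0,1]$ is $o(1)$.
\end{lemma}
\begin{proof}
Let $v,v_1,\dots,v_m$ be uniform vertices, independent of everything else, with $m=\lceil n^{0.8}\rceil$. We average over them. Put $g(\theta)=H(\sigma_v\mid\cO)$, and $g=0$ for $\theta>1$. Subadditivity and the chain rule give
\begin{align*}
H(\sigma_v\mid\cO,M)&\ge\frac{H(\sigma_{v_1},\dots,\sigma_{v_m}\mid\cO)-H(M)}m\\
&\ge H(\sigma_v\mid\cO,\sigma_{v_1},\dots,\sigma_{v_m})-o(1)\ \ge\ g(\theta+n^{-0.1})-o(1).
\end{align*}
For the last step, couple $v_1,\dots,v_m$ to lie, with probability $1-o(1)$, in a random set of density $n^{-0.1}$. Thus $\varepsilon(\theta)\le g(\theta)-g(\theta+n^{-0.1})+o(1)$. Since $g$ is bounded, the integral is $o(1)$.
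\end{proof}

\begin{lemma}\label{equal}
Along any sequence of edge lists and values of $\theta$ with $\varepsilon(\theta)\to0$, we have $e_{ij}-e_{ii}\to0$ for all $i,j$.
\end{lemma}
\begin{proof}
Let $\lambda_i$ be the empirical law of the messages $\Pr(s_h=\cdot\mid\cO)/q$ over $h\in F_i$. Take $M=(h',s_{h'})$, whose entropy is $O(\ln n)$. By Pinsker's inequality, the posterior of $(s_h,s_{h'})$ is on average within $o(1)$ of a product. Therefore
\[
e_{ij}=\E\,\cE(\lambda_i,\lambda_j)+o(1).
\]
By rotation symmetry, $\E\lambda_i$ does not depend on $i$. It remains to prove that $\int\psi\,d\lambda_i$ concentrates for every continuous $\psi$. Concentration of this kind was obtained in \cite{BP} by perturbing the Hamiltonian. We use a blowing-up argument, in the spirit of \cite{AGK}.

It suffices to treat $\psi(\ell)=\max_{\alpha}\sum_sq(s)\ell(s)R(\alpha,s)$, where $\alpha$ ranges over a finite set of actions. Indeed, differences of such functions are uniformly dense. Let $\alpha_h(\cO)$ be a best action for the half-edge $h$, and put
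\[
X=\sum_{h\in F_i}R(\alpha_h(\cO),s_h),\qquad\text{so that}\quad\E[X\mid\cO]=|F_i|\int\psi\,d\lambda_i .
\]
Since $|F_i|/n$ concentrates, it is enough to show $\E|X-\E X|=o(n)$.

An outcome $\omega$ records all the data of all vertices and edges. Let $\operatorname{dist}(\omega,\omega')$ count the vertices and edges whose data differ. Define
\[
\widetilde X(\omega)=\max_{\omega'}\big[X(\omega')-n^{0.4}\operatorname{dist}(\omega,\omega')\big]\ge X(\omega),
\]
where $\omega'$ ranges over outcomes of positive probability.

Any $1$-Lipschitz function of $\omega$ has variance $O(n)$. To see this, condition on the independent data: the stars, the reveal marks, and the spins and blocks of the edges. The attachments are then independent uniform injections, so (M2) bounds the conditional variance. By (M1) and the Efron--Stein inequality, the conditional mean also has variance $O(n)$. Hence $\operatorname{Var}\widetilde X=O(n^{1.8})$.

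The maximizing $\omega'$ is at distance $O(n^{0.6})$ from $\omega$. Let $M$ be the list of changes, so $H(M)=O(n^{0.6}\ln n)$. The pair $(\cO,M)$ determines the actions $\alpha_h(\cO(\omega'))$. Played in the outcome $\omega$, these actions earn at least $\widetilde X(\omega)-O(n^{0.6})$. By Pinsker's inequality, any actions based on $(\cO,M)$ earn at most $\E X+O(n\sqrt{\varepsilon(\theta)})$ in expectation. Thus $\E(\widetilde X-X)=o(n)$. Since $\widetilde X\ge X$ and $\widetilde X$ concentrates, so does $X$.
\end{proof}

\begin{lemma}\label{ring}
If all edges are long and $\theta=0$, then $H(\sigma\mid\cO)=nNh_n(t)+o(n)$.
\end{lemma}
\begin{proof}
Replace short edges by long ones, one at a time, treating the replaced edge as the last one attached. By Lemma \ref{edge}, a replacement changes the entropy by at most $\max_{i,j}|e_{ij}-e_{ii}|+o(1)$, evaluated without that edge. This quantity is bounded, and by Lemmas \ref{advice} and \ref{equal} its integral over $\theta$ is $o(1)$, uniformly. So the all-long and all-short entropies differ by $o(n)$ in $L^1(d\theta)$. Both are $O(n)$-Lipschitz in $\theta$. They therefore differ by $o(n)$ at $\theta=0$.

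In the all-short model, given the numbers of edges in the blocks, the blocks are independent. These numbers differ from $tdn/2$ by $O(\sqrt n)$ in mean, and one edge changes the entropy by $O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{planted}}
Make all edges long, take $N>2w$, and reveal every star in the blocks $1-w,\dots,0$. Let $\tilde h_n(t,\theta)$ be the conditional entropy of this seeded ring, divided by $nN$. By Lemma \ref{ring},
\begin{equation}\label{seed}
|\tilde h_n(t,0)-h_n(t)|\le wH(\mu)/N+o(1).
\end{equation}

Explore the graph to a fixed depth from a random vertex. The law converges to that of the following tree. Each half-edge in block $i$ is matched with probability $t$, independently of its spin. It then leads to block $i+U$, where the new star has law $\mu$ conditioned on the matching spin. The same description holds from a random free half-edge, and two such explorations are asymptotically independent.

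On this tree, let $x_i^{(j)}$ be the survey that a vertex of block $i$ sends along a half-edge, using the revealed stars within depth $j$ on its own side. Put $\tilde g_i^{(j)}=tx_i^{(j)}+(1-t)\triv$, extended periodically to $i\in\mathbb Z$. In unseeded blocks, $\tilde g$ obeys the recursion of Section 3.3. In seeded blocks it equals $t\iota+(1-t)\triv$, which dominates every value of $\Gamma$. By induction, $\tilde g_i^{(j)}\succeq g_i^{(j)}$ for all $i\ge1-w$.

The full observation contains the local one. Apply Jensen's inequality, then let the depth grow and use Lemma \ref{chain}. This gives
\begin{equation}\label{low}
\liminf_ne_{ij}\ge t^{-2}\cE(\rho_w,\rho_w)=\tfrac2d\,\partial_t\cB_{t,\theta}(\rho_w).
\end{equation}
Next, $\partial_\theta\cB_{t,\theta}(\rho)=d\,\cE(\iota,\rho)-\cV(\rho)$ is the mutual information between a star and $d$ independent $\rho$-observations of its spins. Let $\cO^v$ be the observation without the random reveal at $v$. The same comparison gives
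\begin{equation}\label{up}
\limsup_nH(\sigma_v\mid\cO^v)\le H(\mu)-\partial_\theta\cB_{t,\theta}(\rho_w).
\end{equation}

We now compute the entropy in two ways. Adding the edges one by one, Lemma \ref{edge} gives
\[
\tilde h_n(t,0)=\Big(1-\frac wN\Big)H(\mu)-\frac d2\int_0^t\big(H(q)-\bar e(t')\big)\,dt'+o(1),
\]
where $\bar e(t')$ is the average of $e_{i,i+U}$ at edge density $t'$. Revealing the stars gradually gives
\[
\tilde h_n(t,0)=\int_0^1\frac1{nN}\sum_vH(\sigma_v\mid\cO^v)\,d\theta .
\]
Let $n\to\infty$, then $N\to\infty$, then $w\to\infty$. By Fatou's lemma, \eqref{seed}--\eqref{up} and Lemma \ref{env},
\begin{align*}
\liminf_nh_n(t)&\ge H(\mu)-\tfrac{td}2H(q)+\cB^*(t,0)-\cB^*(0+,0),\\
\limsup_nh_n(t)&\le H(\mu)-\cB^*(t,1)+\cB^*(t,0).
\end{align*}
The right sides agree by Lemma \ref{env}, which also gives continuity at $t=1$. \qed

\section{Dynamical and Condensation Transitions}
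We return to dominating sets, with $\mu$ as in Lemma \ref{rs}.

\subsection{The free energy: proof of Theorem \ref{main}}
We pass from the planted graph to the uniform graph $G$ by the method of \cite{AC,BCHRV}. Let $\hat G$ have density $Z/\E Z$ relative to $G$, and let $\hat\sigma$ be a Gibbs sample on $\hat G$. Given the stars $\hat\sigma$, the graph $\hat G$ is a uniform consistent matching.

The empirical star law $\hat\nu$ has weight $\exp(n(F(\nu)-F(\mu))+O(\ln n))$ at $\nu$. By Lemma \ref{rs}, it leaves a fixed neighborhood of $\mu$ with exponentially small probability. Since $F$ is analytic near $\mu$, the \L ojasiewicz inequality gives $F(\mu)-F(\nu)\ge c\|\nu-\mu\|^C$. So for some $\gamma\in(0,1/2)$ we have $\|\hat\nu-\mu\|\le n^{-\gamma}$ with probability $1-O(n^{-2})$.

Let $\hat G_t$ be a uniformly chosen ordered list of $\lfloor tdn/2\rfloor$ edges of $\hat G$, randomly oriented. Compare $(\hat\sigma,\hat G_t)$ with the model of Theorem \ref{planted}. In both, given the counts of stars and of edge spins, the two sequences are independent uniform arrangements and the attachments are uniform injections. The counts differ by $O(n^{1-\gamma})$ in mean. By (M1), the models can be coupled to differ in $O(n^{1-\gamma})$ items in mean. The list of differences has entropy $o(n)$, so
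\[
H(\hat\sigma\mid\hat G_t)=nh_n(t)+o(n).
\]
Given $\hat G_t$, the remaining edges depend on $\hat\sigma$ only through the spins of the free half-edges. Hence
\[
0\le H(\hat\sigma\mid\hat G_t)-H(\hat\sigma\mid\hat G)\le(1-t)dn\ln4+O(1).
\]
Theorem \ref{planted} with $t\uparrow1$ gives $n^{-1}H(\hat\sigma\mid\hat G)\to s(\beta)-\Sigma_{\min}$. Now $\ln Z$ is the Gibbs entropy minus $\beta$ times the mean size. Therefore
\begin{equation}\label{plantedZ}
n^{-1}\E\ln Z(\hat G)\to\phi(\beta)-\Sigma_{\min}(\beta).
\end{equation}

(a) Suppose $\Sigma_{\min}=0$. The relative entropy of $\hat G$ with respect to $G$ is $\mathcal D=\E\ln Z(\hat G)-\ln\E Z=o(n)$. By (M2) and the Gibbs variational inequality,
\[
|\E\ln Z(\hat G)-\E\ln Z(G)|=O(\sqrt{n\mathcal D})=o(n).
\]
Concentration of $\ln Z(G)$ completes this case.

(b) Suppose $\delta=-\Sigma_{\min}>0$. By (M2), $\ln Z(\hat G)$ concentrates exponentially given $\hat\sigma$. By (M1), its conditional mean is an $O(n)$-Lipschitz function of $\hat\nu$. Together with \eqref{plantedZ}, this gives $c>0$ with
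\[
\E\big[Z\,1\{\ln Z\le n(\phi+\delta/2)\}\big]\le e^{-cn}\,\E Z .
\]
By Markov's inequality, the event in the indicator holds for $G$ with probability tending to one. A second application gives $Z\le e^{-cn/2}\E Z$ with probability tending to one. \qed

\subsection{The barrier around the trivial solution}
From now on $t=1$ and $\theta=0$, so $\cB=-\Sigma$. Put $\chi(\pi)=\int\|\ell-\one\|_{L^2(q)}^2\,d\pi$. This is continuous, increasing, and zero only at $\triv$. The next lemma is the robust non-reconstruction phenomenon of \cite{JM}.

\begin{lemma}\label{isol}
There is $\kappa>0$, locally uniform in $\beta$, such that every nontrivial solution has $\chi(\pi)\ge\kappa$.
\end{lemma}
\begin{proof}
For $f$ of mean zero let $C(f)=\int\langle\ell,f\rangle_q^2\,d\pi\le\chi\|f\|^2$. Since $\pi=T\pi$, we have $C(f)=\E[\langle W,f\rangle_q^2/\overline W]$. Expand $W$ in the independent centered vectors $\ell_j-\one$. For bounded $f$ this gives
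\[
\E\langle W,f\rangle_q^2=kC(Kf)+O(\chi^2),\qquad\E(\overline W-1)^2=O(\chi^2).
\]
The event $\overline W<1-\chi^{1/3}$ has probability $O(\chi^{4/3})$, and on it $\langle W,f\rangle_q^2/\overline W\le\|f\|_\infty^2$. Hence $C(f)\le kC(Kf)+O(\chi^{4/3})$.

By Lemma \ref{ks}, some $j$ satisfies $k^j\|K^j\|^2\le1/6$ on the three-dimensional space of mean zero functions. Iterate $j$ times and sum over an orthonormal basis. The result is $\chi\le\chi/2+O(\chi^{4/3})$.
\end{proof}

Every survey $T\pi$ is supported on the three-dimensional space
\[
L=\{\ell\in\mathbb R^S:\ell(0,1)=\ell(1,1)\},
\]
because the neighbors of an occupied vertex are independent. The form $b$ is nondegenerate on $L$: in the coordinates $\ell(1,1),\ell(1,0),\ell(0,0)$, its determinant is $-q(1,0)^2q(0,0)$.

Write $\spn\pi$ for the linear span of the support of $\pi$. It contains $\one$ and increases with $\pi$. Observing only one of the $k$ inputs produces the message $K^*\ell$, so $K^*\spn\pi\subseteq\spn T\pi$. The space $L$ is the range of $K^*$, and by Lemma \ref{ks} the eigenvalues of $K^*$ on $L$ are $1,z,\bar z$. Thus $K^*$ is invertible on $L$, and its only real invariant subspaces containing $\one$ are $\mathbb R\one$ and $L$. For every $\pi\ne\triv$ supported on $L$, we conclude that
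\begin{equation}\label{span}
T\pi\ne\triv,\qquad\text{and}\qquad\spn T\pi\subseteq\spn\pi\ \Longrightarrow\ \spn\pi=L .
\end{equation}

\begin{lemma}\label{barrier}
Let $x\ne\triv$ be supported on $L$. If $Tx\preceq x$ and $T^jx\to\triv$, then $\cB(x)<0$.
\end{lemma}
\begin{proof}
Put $x_j=T^jx$ and $\Delta_j=x_j-x_{j+1}$. By \eqref{span}, no $x_j$ equals $\triv$, so no $\Delta_j$ vanishes. Since $T$ is affine and increasing in each input,
\[
T\big((1-v)x_j+vx_{j+1}\big)\preceq(1-v^k)x_{j+1}+v^kx_{j+2}.
\]
Insert this in \eqref{deriv} and use Lemma \ref{super} to get
\[
\cB(x_{j+1})-\cB(x_j)\ge\tfrac d2\cE(\Delta_j,\Delta_j)+\cE(\Delta_j,\Delta_{j+1}).
\]
Suppose $\cB(x)\ge0$. Since $\cB(x_j)\to0$, both terms on the right vanish for all $j$.

Take a martingale coupling $\ell^-\sim x_{j+1}$, $\ell^+\sim x_j$. Let $A_j\subseteq L$ be the span of the support of $\ell^+$ given $\ell^-$. As $\Delta_j\ne0$, this random space has dimension at least two with positive probability. Let $\tilde A$ be an independent copy of $A_j$ or of $A_{j+1}$. Equality in \eqref{cmi} means that, almost surely, $b$ is a product function on the two conditional supports. So $b$ has rank at most one on $A_j\times\tilde A$.

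Now use that $b$ is nondegenerate on $L$. If both spaces have dimension at least two, then both are planes, and their $b$-normals are $b$-orthogonal. Hence the normals arising at steps $j$ and $j+1$ almost surely lie in a fixed subspace on which $b$ vanishes identically. Such a subspace of $L$ has dimension at most one. So there is a single plane $A$, the same for all $j$, such that almost surely either $\ell^+=\ell^-$ or both lie in $A$.

It follows that all the $x_j$ agree outside $A$. Since $x_j\to\triv$, the survey $x$ is supported on $A\cup\{\one\}$. Its conditional mean given $\ell\ne\one$ is $\one$, so $\one\in A$. Thus $\spn x\subseteq A$, contradicting \eqref{span}.
\end{proof}

\begin{lemma}\label{persist}
If a nontrivial solution with $\Sigma\le0$ exists at $\beta$, then nontrivial solutions exist at every $\beta'$ in a neighborhood of $\beta$.
\end{lemma}
\begin{proof}
Let $\pi$ be the given solution. We first show that a nontrivial solution survives a small noise.

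Let $\mathsf N_\epsilon$ act on surveys through $\ell\mapsto(1-\epsilon)\ell+\epsilon\one$. It is affine and increasing, and it preserves spans. It also satisfies $\mathsf N_\epsilon x\preceq x$ and $\cE(\mathsf N_\epsilon x,x')=\cE(x,\mathsf N_\epsilon x')$. The sequence $x_0=\pi$, $x_{j+1}=T\mathsf N_\epsilon x_j$ decreases. By \eqref{convex}, the functional
\[
\cB_\epsilon(x)=\cV(\mathsf N_\epsilon x)-\tfrac d2\cE(x,\mathsf N_\epsilon x)
\]
increases at step $j$ by at least $\frac d2\cE(x_j-x_{j+1},\mathsf N_\epsilon x_j-\mathsf N_\epsilon x_{j+1})\ge0$.

Suppose that $x_j\to\triv$ for every $\epsilon>0$. Let $j\ge1$ be the first index with $\chi(x_j)<\kappa/2$. Along a sequence $\epsilon\to0$, the pair $(x_{j-1},x_j)$ converges to some $(x^-,x)$ with
\[
x=Tx^-\preceq x^-,\qquad\chi(x)\le\kappa/2\le\chi(x^-),\qquad\cB(x)\ge\cB(\pi)\ge0 .
\]
Then $x\ne\triv$ by \eqref{span}, and $Tx\preceq x$. Lemma \ref{isol} gives $T^jx\to\triv$. This contradicts Lemma \ref{barrier}.

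So for some $\epsilon>0$ the limit $x_\infty$ is nontrivial. Put $\rho=\mathsf N_\epsilon x_\infty$. Then $\rho=\mathsf N_\epsilon T\rho$, and $\spn T\rho=\spn\rho=L$ by \eqref{span}.

We now use the noise to absorb a change of $\beta$. Regard $\rho$ as a fixed channel, and observe $s_1,\dots,s_k$ through it. Let $P_s$ and $P'_s$ be the laws of the resulting observation $Y$ given $\bar s_d=s$, at $\beta$ and at $\beta'$. As $\beta'\to\beta$, the density $dP'_s/dP_s$ tends uniformly to one.

In each family the laws for $s=(0,1)$ and $s=(1,1)$ coincide. Let $S_0$ be $S$ with $(0,1)$ removed. The three laws $P_s$, $s\in S_0$, are linearly independent because $\spn T\rho=L$. So for $\beta'$ near $\beta$ there are uniformly bounded functions $f_s$ with $\int f_s\,dP'_{s'}=1\{s=s'\}$ for $s,s'\in S_0$. Put $\bar P=\sum_{s\in S}q(s)P_s$ and
\[
\mathsf M(Y,\cdot)=(1-\epsilon)\delta_Y+\epsilon\bar P+(1-\epsilon)\sum_{s\in S_0}f_s(Y)(P_s-P'_s).
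\]
For $\beta'$ close enough, the last term is dominated by $\epsilon\bar P$, so $\mathsf M$ is a Markov kernel. It maps $P'_s$ to $(1-\epsilon)P_s+\epsilon\bar P$, which is the channel $\mathsf N_\epsilon T\rho=\rho$.

Thus at $\beta'$ the survey of our fixed channel is nontrivial and lies below its image under $T$. Its iterates increase to a nontrivial solution.
\end{proof}

\subsection{Proof of Theorem \ref{phases}}
\emph{The cluster point is not $-\infty$.} Every solution lies below $T^j\iota$, the survey obtained by observing the tree at depth $j$. Couple two configurations on the tree that start from different spins. Once a vertex is occupied in both, its descendants can be made identical. Each child fails to be occupied in both with probability at most $2(1-r)$. As $\beta\to-\infty$ we have $r\to1$, so eventually $2k(1-r)<1$. Then the disagreement dies out and $T^j\iota\to\triv$.

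\emph{Part (c).} Both $n^{-1}\ln Z$ and $\phi$ are $1$-Lipschitz in $\beta$. By Theorem \ref{main}, the set $\{\Sigma_{\min}<0\}$ is therefore open. So every subsequential limit equals the analytic function $\phi$ for $\beta\le\beta_c$. It differs from $\phi$ at points arbitrarily close to $\beta_c$ on the right, provided $\beta_c$ is finite.

\emph{The condensation point is finite.} For $\beta<\beta_c$, convexity of $\ln Z$ shows that the mean Gibbs entropy per vertex tends to $\phi-\beta\phi'=s(\beta)$. Put $p_0=1/(1+e^\beta)$. On a simple $d$-regular graph, each vertex is occupied with conditional probability at least $p_0$. So all neighbors of a given vertex are occupied with probability at least $p_0^d$, and then its own state is unconstrained. The total entropy is at least the sum of the entropies of single vertices given all the others. Hence
\[
s(\beta)\ge p_0^d\,H(\mathrm{Bernoulli}(p_0))>0\qquad(\beta<\beta_c).
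\]
By \eqref{sneg}, $\beta_c<\infty$. By continuity, $s(\beta_c)>0$.

\emph{The two points are distinct.} By compactness and Lemma \ref{isol}, the set of $\beta$ with a nontrivial solution is closed. So is the set of $\beta$ with a nontrivial solution satisfying $\Sigma\le0$. The second set contains $\beta_c$. Since $\Sigma_{\min}(\beta_c)=0$, that solution has $\Sigma=0$.

Let $\beta_1\le\beta_c$ be the least element of the second set. By Lemma \ref{persist}, nontrivial solutions exist on some interval $(\beta_1-\eta,\beta_1)$. Hence $\beta_d<\beta_1\le\beta_c$. Below $\beta_1$, every nontrivial solution has $\Sigma>0$. This proves (a) and (b). \qed

\section{Discussion}
For dominating sets on random regular graphs of every degree $d\ge3$, the 1RSB equation at $y=\beta$ decides exactly when the RS free energy is correct. The order of events seen numerically in \cite{H} holds at all these degrees. A nontrivial solution appears discontinuously with positive complexity, and condensation follows strictly later, while the RS entropy is still positive. Theorem \ref{planted} uses nothing about domination and applies to other non-convex models on regular graphs.

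Some points remain open. Population dynamics approximates the largest solution. Theorem \ref{main} shows that a negative complexity for this solution implies condensation, so the temperature at which it turns negative bounds $\beta_c$ from above. Equality would follow if no other solution turns negative earlier. We have not proved this, and we have not certified the numerical values in \cite{H}. We have also not shown that $\{\Sigma_{\min}<0\}$ is a half-line. Finally, we make no claim about the free energy inside the condensed phase beyond the strict inequality, or about the sizes reached by simulated annealing.

\end{document}
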